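# The Bell function of a Markov chain: exact moment bounds and a phase transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest $p$-th moment of a sum of non-negative functions of a Markov chain with one-step maximal correlation at most $\lambda\in(0,1)$, when the sum of the means and the sum of the $p$-th moments are at most $\beta$. For independent summands the answer is the Bell function. For Markov chains, integer $p\ge2$ and $\beta\ge C_0(\lambda)p$, we prove that it is exactly a Pólya–Aeppli moment. For fixed $\lambda$ and large integer $p$, this formula holds above an explicit critical value of $\beta/p$ and fails below it. We also show that the best constant in the corresponding Rosenthal inequality is asymptotic to $p/\ln(1/\lambda)$. The chains need not be stationary or reversible.

## 1. Definitions. Earlier results. The problem.

**Definition 1.1.** The *Bell function* is the $p$-th moment of the Poisson law with mean $\beta$:
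$$B(p,\beta)=e^{-\beta}\sum_{k\ge0}k^p\beta^k/k!.$$

Let $S=\eta_1+\dots+\eta_n$, where $\eta_i\ge0$ and
$$\sum_i\mathbf E\eta_i\le a,\qquad \sum_i\mathbf E\eta_i^p\le b,\qquad p\ge2.\tag{1.1}$$
Dividing the summands by $(b/a)^{1/(p-1)}$ reduces (1.1) to the case where both bounds equal $\beta=a^{p/(p-1)}b^{-1/(p-1)}$.

Schechtman [9] proved that for *independent* summands, with this normalization, the supremum of $\mathbf ES^p$ is $B(p,\beta)$. In particular, $B(p,1)^{1/p}$ is the best constant in Rosenthal's inequality for non-negative variables; see also [3]. Berend and Tassa [1] and Ostrovsky and Sirota [7] gave non-asymptotic estimates of these quantities.

**Definition 1.2.** Let $0<\lambda<1$. A Markov chain $X_1,\dots,X_n$ on arbitrary state spaces is a *$\lambda$-chain* if
$$|\operatorname{Corr}(\varphi(X_i),\psi(X_{i+1}))|\le\lambda$$
for all $i$ and all non-constant square integrable $\varphi,\psi$. For a stationary chain this means that the absolute $L_2$ spectral gap is at least $1-\lambda$.

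We write $U_\lambda(p,\beta)$ for the supremum of $\mathbf ES^p$ over all $n$, all $\lambda$-chains and all $\eta_i=f_i(X_i)\ge0$ satisfying (1.1) with $a=b=\beta$.

**Definition 1.3.** Put $\gamma=\ln(1/\lambda)$ and, for integer $p$,
$$\Lambda(z)=\frac{(1-\lambda)(e^z-1)}{1-\lambda e^z},\qquad B_\lambda(p,\beta)=p!\,[z^p]\,e^{\beta\Lambda(z)}.\tag{1.2}$$
This is the $p$-th moment of the Pólya–Aeppli law: a Poisson$((1-\lambda)\beta)$ number of independent geometric jumps with mean $1/(1-\lambda)$. At $\lambda=0$ it is the Bell function.

For *bounded* summands, León and Perron [5] found the extremal role of a two-state chain in exponential estimates; see also [4]. Rao and Regev [8, Lemma 4.3] proved $\mathbf ES^p\le B_\lambda(p,\mathbf ES)$ for $[0,1]$-valued functions of an expander walk.

For *unbounded* summands, Naor, Rao and Regev [6] proved a Marcinkiewicz–Zygmund inequality under a spectral gap. Rosenthal-type inequalities are known under mixing or geometric ergodicity assumptions [2], [10]. These results do not determine the extremal moment or the best constant.

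**The purpose of this paper is to find $U_\lambda(p,\beta)$.** Put
$$x_*(\lambda)=\max_{0<z<\gamma}\frac{\ln(ez/\gamma)}{\Lambda(z)}.\tag{1.3}$$
For fixed $\lambda$ and integer $p\ge2$ we prove the following.

* $U_\lambda(p,\beta)=B_\lambda(p,\beta)$ whenever $\beta\ge C_0(\lambda)p$. For a fixed function of a stationary chain, $\beta$ is proportional to $n$, so this covers all sufficiently long samples.
* As $p\to\infty$, the threshold for this equality is $\beta\sim x_*(\lambda)p$ (Theorem 4.1).
* Uniformly in $\beta$, $U_\lambda^{1/p}\sim\max\{B_\lambda^{1/p},\ \beta^{1/p}p/\gamma\}$ as $p\to\infty$ (Theorem 5.1).

It follows that the best Rosenthal constant is asymptotically $e$ times the value given by the two-state chain. Nothing like this transition occurs for independent summands.

**Notation.** Unless stated otherwise, $C$ denotes positive constants depending only on $\lambda$. Put $\tau=\lambda/(1-\lambda)$ and $H(z)=(1-\tau(e^z-1))^{-1}$. The Taylor coefficients of $H$ and $\Lambda$ satisfy
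$$H_0=1,\qquad \Lambda_k=\sum_{l=1}^k\frac{H_{k-l}}{l!},\qquad H_k=\tau\Lambda_k\quad(k\ge1).\tag{1.4}$$
Thus $\Lambda_1=1$ and $\Lambda_2=\frac12+\tau$. The only dominant singularity of $\Lambda$ is a simple pole at $\gamma$, so $C^{-1}\gamma^{-k}\le\Lambda_k\le C\gamma^{-k}$.

We write $A_j=B_\lambda(j,\beta)/j!$. The sign $\ll$ means coefficientwise inequality of formal power series in $z$. The number $p$ is an integer unless stated otherwise.

## 2. General method. An upper estimate and two lower estimates.

### A. The upper estimate.

By monotone convergence we may assume that the $\eta_i$ are bounded. A *function* $g$ will mean a family $g(1),\dots,g(n)$ with $g(i)$ measurable with respect to $X_i$. Put $\int g=\sum_i\mathbf Eg(i)$, and let $\|\cdot\|_r$ be the corresponding norms.

Let $f(i)=\eta_i$. By Hölder's inequality,
$$\int f^r\le\beta\qquad(1\le r\le p).\tag{2.1}$$

For $i\ne j$ and an $X_i$-measurable $\xi$, let $R_{ij}\xi=\mathbf E[\xi\mid X_j]-\mathbf E\xi$. By the Markov property, $R_{ij}$ has $L_2$ norm at most $\lambda^{|i-j|}$. Its adjoint is $R_{ji}$.

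A *link* is an operator $L=\sum_{t\ge1}L_t$ on non-negative functions, where
$$(L_tg)(j)=\big(R_{ij}(1_{D_{ij}}\,g(i))\big)_+,\qquad D_{ij}\in\sigma(X_i).$$
Here either $i=j-t$ throughout or $i=j+t$ throughout, and terms with $i\notin[1,n]$ are zero. Links are positively homogeneous and subadditive. They act on power series coefficient by coefficient. The basic link is
$$(Tg)(j)=\sum_{i<j}(R_{ij}g(i))_+.$$

For $0<\theta<1$ put $\theta^*=\min(\theta,1-\theta)$ and $\tau(\theta)=(e^{2\gamma\theta^*}-1)^{-1}$. Note that $\tau(\theta)\ge\tau(1/2)=\tau$.

**Lemma 2.1.** *Every link satisfies $\|Lg\|_{1/\theta}\le\tau(\theta)\|g\|_{1/\theta}$. For each $v\ge0$ there is a link $L$ such that*
$$\int\varphi\,Tv\le\int v\,L\varphi\qquad\text{for all }\varphi\ge0.\tag{2.2}$$

**Proof.** Let $\xi\ge0$ and $\rho=\lambda^{|i-j|}$. For $s\ge0$ we have $R_{ij}\min(\xi,s)\le s$, and hence
$$\mathbf E(R_{ij}\xi-s)_+^2\le\mathbf E\big(R_{ij}(\xi-s)_+\big)^2\le\rho^2\,\mathbf E(\xi-s)_+^2.$$
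Integration against $s^{r-3}ds$ gives $\mathbf E(R_{ij}\xi)_+^r\le\rho^2\mathbf E\xi^r$ for $r>2$. The case $r=2$ is immediate.

If $\zeta\ge0$ is $X_j$-measurable and $D=\{R_{ij}\xi>0\}$, then
$$\mathbf E\,\zeta(R_{ij}\xi)_+=\mathbf E\,\xi R_{ji}(1_D\zeta)\le\mathbf E\,\xi\,(R_{ji}(1_D\zeta))_+.$$
This proves (2.2). By duality it also covers $1<r<2$. Thus $\|L_tg\|_{1/\theta}\le\lambda^{2t\theta^*}\|g\|_{1/\theta}$, and we sum over $t$. ∎

Put $y=e^{zf}-1$.

**Lemma 2.2.** *If a series $h$ with non-negative coefficients satisfies $1+T(yh)\ll h$, then*
$$\mathbf Ee^{zS}\ll\exp\int yh.\tag{2.3}$$

**Proof.** Let $u(j)=\mathbf E[e^{z(\eta_1+\dots+\eta_{j-1})}\mid X_j]$ and
$$m(j)=\prod_{i<j}\big(1+\mathbf Ey(i)h(i)\big)=1+\sum_{i<j}m(i)\,\mathbf Ey(i)h(i).$$
Telescoping and the Markov property give
$$u(j)=1+\sum_{i<j}\mathbf E[y(i)u(i)\mid X_j].$$
Suppose that $u(i)\ll m(i)h(i)$ for all $i<j$. Since $m(i)\ll m(j)$,
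$$u(j)\ll1+\sum_{i<j}m(i)\,\mathbf Ey(i)h(i)+m(j)\,T(yh)(j)\ll m(j)h(j).$$
By induction this holds for all $j$. Therefore $\mathbf Ee^{zS}=1+\sum_i\mathbf Ey(i)u(i)\ll m(n+1)\ll\exp\int yh$. ∎

Given $\sigma\ge0$, put $\theta_j=\sigma+j/p$. As long as $\theta_j<1$, define
$$G_0=1,\qquad G_j=\tau(\theta_j)\sum_{l=1}^j\frac{G_{j-l}}{l!},\qquad \Pi_j=\prod_{i=1}^j\frac1{2\theta_i^*}.$$

**Lemma 2.3.** *We have $G_j\le\lambda^{-1}\gamma^{-j}\Pi_j$ and $G_j\le H_j\Pi_j^{1+\gamma}$.*

**Proof.** Let $q=1-\lambda^{2/p}$ and $s_i=p\theta_i^*$. Since $|s_i-s_{i-1}|\le1$,
$$\sum_{l=1}^j\frac1{l!}\prod_{i=j-l+1}^j(qs_i)\le\sum_{l\ge1}\frac{q^l\,s_j(s_j+1)\cdots(s_j+l-1)}{l!}=(1-q)^{-s_j}-1=\frac1{\tau(\theta_j)}.$$
Induction gives $G_j\le\prod_{i\le j}(qs_i)^{-1}$. The first bound follows from $q\ge(2\gamma/p)e^{-\gamma/p}$ and $j\le p$.

The derivative of $\ln(e^s-1)$ with respect to $\ln s$ is at most $1+s$. Hence $\tau(\theta)\le\tau\cdot(2\theta^*)^{-1-\gamma}$. The second bound now follows from (1.4) by induction. ∎

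For $0\le k\le p$ put
$$\sigma_k=\frac{p-k}{2p},\qquad Q_k=\exp\int_{p-k}^p\ln\frac ps\,ds=e^k(1-k/p)^{p-k}.$$
These formulas imply
$$Q_k\le e^{k^2/p},\qquad Q_kQ_{k'}\le Q_{k+k'},\qquad Q_k\le(ep)^2Q_{k-2}.\tag{2.4}$$
If $\sigma=\sigma_k$, then $\theta_i^*=\theta_{k-i}^*$, and so
$$\Pi_i\Pi_j\le\Pi_{k-1}\le\prod_{1\le l\le k/2}\Big(\frac p{p-k+2l}\Big)^2\le Q_k\qquad(i+j<k).\tag{2.5}$$

**Proposition 2.1.** *There are $c_k\ge0$ with $\mathbf Ee^{zS}\ll\exp\sum_{k\ge1}c_kz^k$ such that $c_1\le\beta$, $c_2\le\beta\Lambda_2$ and*
$$c_k\le\beta\min\big\{\Lambda_kQ_k^{1+\gamma},\ \lambda^{-2}\gamma^{-k}Q_k\big\}\qquad(k\le p).\tag{2.6}$$

**Proof.** Solve $h=1+T(yh)$ recursively and apply Lemma 2.2. Then $c_k=\sum_{l=1}^k\int f^lh_{k-l}/l!$. In particular $c_1=\int f$ and $c_2=\frac12\int f^2+\int f\,Tf\le\beta\Lambda_2$.

Now take $\sigma=\sigma_k$. By (2.1), $\|f^l\|_{1/\theta}\le\beta^\theta$ for $l/p\le\theta\le1$. Lemma 2.1 and Hölder's inequality give, by induction,
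$$\|h_j\|_{1/\theta_j}\le\beta^{\theta_j}G_j\qquad(1\le j<k).$$
Since $1-\theta_{k-l}\ge l/p$, we get $c_k\le\beta\sum_{l=1}^kG_{k-l}/l!$. It remains to use Lemma 2.3 and (2.5). ∎

The choice of Hölder exponents comes from [6, Lemma 2.2]. The positive parts in $T$ remove the factor $2$ per step that occurs in [6]. This is needed for sharp constants.

### B. The lower estimates.

**Proposition 2.2.** *For every $\beta>0$,*
$$U_\lambda(p,\beta)\ge B_\lambda(p,\beta),\qquad U_\lambda(p,\beta)\ge\frac{\beta\,(p/\gamma)^p}{4(3+\gamma^{-1}p\ln p)}.\tag{2.7}$$
*The second inequality holds for all real $p\ge2$. Each is approached using a single function of a stationary finite chain.*

**Proof.** The first example is that of [8, Section 1.2]. Take the stationary chain on $\{0,1\}$ with $\mathbf P(X_i=1)=\beta/n$ which keeps its state with probability $\lambda$ and otherwise resamples it. Let $\eta_i=X_i$. With $t_l=i_{l+1}-i_l$,
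$$\mathbf E\binom Sm=\sum_{i_1<\dots<i_m}\frac\beta n\prod_{l<m}\Big(\lambda^{t_l}+(1-\lambda^{t_l})\frac\beta n\Big)\longrightarrow\sum_{J=1}^m\binom{m-1}{J-1}\tau^{m-J}\frac{\beta^J}{J!}$$
as $n\to\infty$. The limit is the coefficient of $s^m$ in $\exp(\beta s/(1-\tau s))$. Hence $\mathbf ES^p\to B_\lambda(p,\beta)$.

For the second example fix $0<\rho<\lambda$, integers $m\ge1$ and $n>2m$, and a small $s>0$. The states are $-m,\dots,m$, with stationary masses $\pi_j=s\rho^{-2|j|}$, and one further state $o$ carrying the remaining mass. Set
$$\mathbf P(X_1=j,\ X_2=j+1)=\min(\pi_j,\pi_{j+1}),\qquad -m\le j<m.$$
All other transitions start or end at $o$, with masses chosen so that both marginals equal $\pi$.

The maximal correlation is the norm of the matrix with entries
$$\frac{\mathbf P(X_1=u,X_2=v)}{\sqrt{\pi_u\pi_v}}-\sqrt{\pi_u\pi_v}.$$
As $s\to0$ this matrix tends to $\rho$ times a shift. So for small $s$ we have a $\lambda$-chain.

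Let $\eta_i=V\rho^{2|X_i|/p}$ when $X_i\ne o$, and $\eta_i=0$ otherwise, where $n(2m+1)sV^p=\beta$. Then $\sum\mathbf E\eta_i^p=\beta$, while $\sum\mathbf E\eta_i\to0$ as $s\to0$.

If $X_i=0$ and $m<i\le n-m$, then almost surely $X_{i+j}=j$ for all $|j|\le m$. Different visits to $0$ therefore give disjoint windows, and
$$\mathbf ES^p\ge(n-2m)\,sV^p\Big(\sum_{|j|\le m}\rho^{2|j|/p}\Big)^p.$$
Let $n\to\infty$ and $\rho\to\lambda$. Since $\coth(\gamma/p)\ge p/\gamma$, we obtain
$$U_\lambda(p,\beta)\ge\frac\beta{2m+1}\Big(\sum_{|j|\le m}\lambda^{2|j|/p}\Big)^p\ge\frac\beta{2m+1}\Big(\frac p\gamma\Big)^p(1-\lambda^{2m/p})^p.$$
Take $m=\lceil p\ln p/(2\gamma)\rceil$. ∎

## 3. Refinement of the upper estimate. The deficit.

The bound (2.6) allows $c_k$ to exceed $\beta\Lambda_k$ for $k\ge3$. To obtain an exact result, we bound this excess *linearly* in terms of the loss in the second coefficient.

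Let $p\ge3$ and $M_0=(2p)^{1/(p-2)}$. Fix $M\ge M_0$ and put $F=\min(f,M)$. The constants $C$ do not depend on $M$. Define the *deficit* $\Delta$ by
$$\tfrac12\int F^2+\int F\,TF=\Lambda_2(\beta-\Delta).\tag{3.1}$$
Write $\alpha_i=\mathbf EF(i)$ and $(R_{\pm t}F)(j)=R_{j\mp t,\,j}F(j\mp t)$. The latter is zero when $j\mp t\notin[1,n]$.

**Lemma 3.1.** *We have $\Delta>0$ and*
$$0\le\beta-\int F^2\le\Delta,\qquad\int F(1-F)^2\le2\Delta,\qquad\int_{f>M_0}f^p\le2p\Delta,\tag{3.2}$$
$$\|TF-\tau F\|_2^2\le C\Delta,\qquad\sum_i\alpha_i^2\le C\Delta,\qquad\|R_{\pm t}F-\lambda^tF\|_2^2\le C\lambda^t\Delta.\tag{3.3}$$

**Proof.** The numbers $d_t=\lambda^t\int F^2-\int F\,T_tF$ are non-negative, and
$$\Lambda_2\Delta=\Lambda_2\Big(\beta-\int F^2\Big)+\sum_td_t.$$
This gives the first part of (3.2), and also $\sum d_t\le\Lambda_2\Delta$.

For $x\ge0$ put $\omega(x)=\frac{x^p+(p-2)x}{p-1}-x^2$. Both $\int\omega(f)$ and $\int\omega(F)$ are at most $\beta-\int F^2$. The function $\omega$ is non-decreasing in $p$, so $\omega(x)\ge x(1-x)^2/2$. Also $\omega(x)\ge x^p/(2p)$ for $x>M_0$. This completes (3.2).

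Next, $\|TF-\tau F\|_2^2\le2\tau\sum d_t$. We also have $\|T_1F\|_2^2\le\lambda^2(\int F^2-\sum\alpha_i^2)$. Combined with $2\int F\,T_1F\le\lambda\int F^2+\lambda^{-1}\|T_1F\|_2^2$, this gives $\sum\alpha_i^2\le2d_1/\lambda$. In particular $\Delta>0$ if $F\ne0$, while $\Delta=\beta$ if $F=0$.

Finally,
$$\int F\,T_tF\le\sum_i\mathbf EF(i)F(i+t)\le\int F\,R_{\pm t}F+\sum_i\alpha_i^2.$$
Expanding the square yields $\|R_{\pm t}F-\lambda^tF\|_2^2\le2\lambda^t(d_t+\sum\alpha_i^2)$. ∎

Put $y_F=e^{zF}-1$, and define recursively
$$h^F=1+T(y_Fh^F),\qquad g=(y-y_F)h^F,\qquad v=g+y\,Tv.$$
The series $h=h^F+Tv$ satisfies $yh=y_Fh^F+v$. By subadditivity, $1+T(yh)\ll h$. Lemma 2.2 therefore gives a second majorant:
$$\mathbf Ee^{zS}\ll\exp\sum_{k\ge1}(c_k'+c_k'')z^k,\qquad c_k'=\int[z^k](y_Fh^F),\qquad c_k''=\int v_k.\tag{3.4}$$
Here $c_1'+c_1''=\int f\le\beta$ and $c_2'=\Lambda_2(\beta-\Delta)$.

### A. The truncated part.

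**Proposition 3.1.** *For $k\ge3$,*
$$c_k'\le\Lambda_k\big(\beta+C\delta k^3M^{2k}\Delta\big).\tag{3.5}$$
*Here $\delta=\frac{pM^2}{p-4}-1$ if $p\ge5$, and $\delta$ depends only on $M$ if $p=3,4$.*

**Proof.** We first show that every $u\in L_2$ satisfies
$$\|Fu\|_2^2\le\|u\|_2^2+\delta\big(\Delta+\|u-F\|_2^2\big).\tag{3.6}$$

Let $p\ge5$, $0\le x\le M$ and $\zeta=x^2-1$. Then
$$\max_{s\in\mathbb R}\big[\zeta s^2-\delta(s-x)^2\big]=x^2\frac{\delta\zeta}{\delta-\zeta}\le\frac2{p-2}(x^p-x^2).$$
To check the inequality, divide by $x^2$. Both sides then vanish at $\zeta=0$. The ratio of their derivatives in $\zeta$ is $\delta^2(\delta-\zeta)^{-2}(1+\zeta)^{-(p-4)/2}$. It equals $1$ at $\zeta=0$, and it is non-increasing because $(p-4)(1+\delta)\ge p(1+\zeta)$. Now (3.6) follows from $\int(F^p-F^2)\le\Delta$ and $\delta\ge2/(p-2)$.

For $p=3,4$, write $u=F+r$. Then
$$\int(F^2-1)u^2\le\int(F^4-F^2)+2\|F^3-F\|_2\|r\|_2+M^2\|r\|_2^2.$$
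Since $F^4-F^2=2(F^3-F^2)+F^2(1-F)^2$, inequality (3.6) follows from (2.1) and (3.2).

Now put $u_j=h_j^F/H_j$ and $\mathcal F_j=\{F^lu_{j-l}:0\le l\le j\}$. Thus $\mathcal F_1=\{F,\ TF/\tau\}$. By (1.4), the set $\mathcal F_{j+1}$ consists of the functions $Fu$ with $u\in\mathcal F_j$, together with the image under $T/\tau$ of a convex combination of these functions.

The map $T/\tau$ fixes $0$ and is $1$-Lipschitz in $L_2$. Let $\rho_j$ and $Y_j$ be the maxima of $\|u-F\|_2$ and of $\|u\|_2^2$ over $\mathcal F_j$. Lemma 3.1 and (3.6) give $\rho_1\le C\sqrt\Delta$, $Y_1\le\beta$ and
$$\rho_{j+1}\le M\rho_j+\sqrt{2M\Delta}+C\sqrt\Delta,\qquad Y_{j+1}\le Y_j+\delta(\Delta+\rho_j^2).$$
Hence $\rho_j\le CjM^j\sqrt\Delta$ and $Y_j\le\beta+C\delta j^3M^{2j}\Delta$.

Finally, $c_k'/\Lambda_k$ is a convex combination of the numbers $\int Fu$ with $u\in\mathcal F_{k-1}$. Each of them is at most $(\beta+Y_{k-1})/2$. ∎

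### B. The large values.

We next repeat the proof of Proposition 2.1 with a multiple of $\Delta$ in place of $\beta$. The following observation makes this possible.

Let $0\le\varphi\le\min(f,1)$, let $L$ be any link, and put
$$r_t=\big(L_t\varphi-\lambda^t(F+1/p)\big)_+.$$
Then, with a constant $C_1=C_1(\lambda)\ge2$,
$$0\le r_t\le1,\qquad\int r_t^2\le C_1p\,\lambda^t\Delta.\tag{3.7}$$
Indeed, let $i=j\mp t$ and distinguish two cases.

* If $\alpha_i\le\lambda^t/p$, use $(L_t\varphi)(j)\le\mathbf E[F(i)\mid X_j]=\alpha_i+R_{ij}F(i)$. It gives $r_t(j)\le|R_{\pm t}F-\lambda^tF|(j)$.
* If $\alpha_i>\lambda^t/p$, then $\mathbf Er_t(j)^2\le\lambda^{2t}\mathbf E\varphi(i)^2\le\lambda^{2t}\alpha_i\le p\lambda^t\alpha_i^2$.

Summing over $j$ and using (3.3), we obtain (3.7).

Put $\varepsilon=e^{-\sqrt p}$ and $w=C_1p\Delta/\varepsilon$. For $u\ge0$ and $0<\theta<1$ define
$$N_\theta(u)=\inf\big\{s+w^{-\theta}\|r\|_{1/\theta}:\ u\le s+r,\ s\in[0,\infty),\ r\ge0\big\}.$$
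This is the usual norm of $L_\infty+L_{1/\theta}$ for the measure divided by $w$. It is monotone in $u$.

It is also non-increasing in $\theta$. Indeed, if $\theta'<\theta$ and $\int r^{1/\theta'}\le w$, then $N_\theta(r)\le1$, because $r\le1-\frac{\theta'}\theta+\frac{\theta'}\theta r^{\theta/\theta'}$.

**Lemma 3.2.** *Let $u_0=1$ and $u_j=L_j\psi_j$, where the $L_j$ are links and $0\le\psi_j\le\sum_{l=1}^jf^lu_{j-l}/l!$. Then, for every $\sigma\ge0$ and every $j\ge1$ with $\theta_j<1$,*
$$N_{\theta_j}(u_j)\le e^{C\sqrt p}\,G_j.$$

**Proof.** *Multiplication.* Put $\bar f=\max(1,f/M_0)$. By (3.2), $N_\theta(\bar f^{\,p\theta})\le1+\varepsilon^\theta$. If $\theta=\theta'+l/p$, then
$$\bar f^{\,l}\le\bar f^{\,p\theta},\qquad\bar f^{\,l}r\le\frac l{p\theta}\bar f^{\,p\theta}+\frac{\theta'}\theta r^{\theta/\theta'}.$$
Apply the second inequality with $r$ normalized by $\int r^{1/\theta'}=w$. We obtain
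$$N_\theta(\bar f^{\,l})\le1+\varepsilon^\theta,\qquad N_\theta(\bar f^{\,l}u)\le(1+\varepsilon^\theta)N_{\theta'}(u).\tag{3.8}$$

*Links.* Let $1/p\le\theta<1$ and $\vartheta=\min(\theta,1/2)$. By (3.7), $N_\theta(r_t)\le(\varepsilon\lambda^t)^\vartheta$. Moreover,
$$\sum_{t\ge1}\lambda^{t\vartheta}=(1+e^{\gamma\vartheta})\tau(\vartheta)\le C\tau(\theta),\qquad N_\theta(F)\le M_0(1+\varepsilon^\theta).$$
So for $0\le\varphi\le\min(f,1)$,
$$N_\theta(L\varphi)\le\kappa(\theta)\tau(\theta),\qquad\kappa(\theta)=(M_0+1/p)(1+C\varepsilon^\vartheta).$$
Suppose that $0\le\psi\le\min(f,1)\,u$ and $u\le s+r$. We can write $\psi=s\varphi+r'$ with $\varphi$ as above and $0\le r'\le r$. Subadditivity and Lemma 2.1 then give
$$N_\theta(L\psi)\le\kappa(\theta)\tau(\theta)N_\theta(u).\tag{3.9}$$

*Induction.* For $l\ge1$ we have $f^l\le\min(f,1)M_0^l\bar f^{\,l}$. Hence (3.8) and (3.9) yield
$$N_{\theta_j}(u_j)\le G_j\,M_0^j\prod_{i=1}^j\kappa(\theta_i)(1+\varepsilon^{\theta_i}).$$
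It remains to note that $M_0^p\le(2p)^3$ and
$$\sum_{i\le p}\varepsilon^{\min(\theta_i,1/2)}\le\sum_{i\ge1}e^{-i/\sqrt p}+pe^{-\sqrt p/2}\le C\sqrt p.\qquad∎$$

**Proposition 3.2.** *We have*
$$c_k''\le\Delta\,e^{C\sqrt p}\,\gamma^{-k}Q_k\qquad(2\le k\le p),\tag{3.10}$$
$$c_k''\le\Delta\,e^{C\sqrt p}\,(6/\gamma)^kM^{-(p-k)/2}\qquad(2\le k\le2p/3).\tag{3.11}$$

**Proof.** Fix $k$. For $1\le j<k$ let $L_j$ be the link that (2.2) associates with $v_{k-j}$. Put $u_0=1$ and $u_j=L_j\psi_j$, where $\psi_j=\sum_{l=1}^jf^lu_{j-l}/l!$. The equation $v=g+y\,Tv$ gives
$$\sum_{j=0}^{k-1}\int v_{k-j}u_j=\sum_{j=0}^{k-1}\int g_{k-j}u_j+\sum_{j=1}^{k-1}\int\psi_j\,Tv_{k-j}.$$
By (2.2), the last sum is at most $\sum_{j=1}^{k-1}\int v_{k-j}u_j$. Cancelling these terms, we get
$$c_k''\le\sum_{j=0}^{k-1}\int g_{k-j}u_j\le\sum_{\substack{i+l+j=k\\ l\ge1}}\frac1{l!}\int_{f>M}f^l\,h_i^F\,u_j.$$

Lemma 3.2 applies to both sequences $(h_i^F)$ and $(u_j)$. Divide the measure by $w$ and restrict it to $\{f>M\}$. By (3.2), the integral of $f^p$ is then at most $1$, and the total mass is at most $M^{-p}\le1$. In particular, the $L_{1/\theta}$ norm for this measure is at most $N_\theta$.

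Let $0\le\sigma\le\sigma_k$. Apply Hölder's inequality with the reciprocal exponents $l/p$, $\theta_i$, $\theta_j$ and $1-2\sigma-k/p$. This gives
$$\int_{f>M}f^lh_i^Fu_j\le w\,e^{C\sqrt p}\,G_iG_j\,M^{-(p-k-2\sigma p)}.$$
By Lemma 2.3,
$$c_k''\le\Delta\,e^{C\sqrt p}\,\gamma^{-k}M^{-(p-k-2\sigma p)}\max_{i+j<k}\Pi_i\Pi_j.$$
For (3.10), take $\sigma=\sigma_k$ and use (2.5). For (3.11), take $\sigma=\sigma_k/2$. Then $1/12\le\theta_i\le3/4$ for $i\le k$, so $\Pi_i\le6^i$. ∎

## 4. Main result. The exact value and the phase transition.

We need some ratios of the coefficients $A_j$. As in [7, Section 2], we compare them with
$$\hat A_j=\inf_{0<z<\gamma}z^{-j}e^{\beta\Lambda(z)}\ge A_j.$$

**Lemma 4.1.** *Let $x>x_*(\lambda)$. There are $z_x<\gamma$, $\varrho<1$ and $C$, depending only on $\lambda$ and $x$, such that for $\beta\ge xp$ and $0\le k\le j\le p$,*
$$\frac{A_{j-k}}{A_j}\le Cz_x^k,\qquad\gamma^{-k}Q_k\frac{A_{j-k}}{A_j}\le C\sqrt p\,\varrho^k.\tag{4.1}$$

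**Proof.** We may assume $j\ge1$. Define $z_x$ and $z$ by $z_x\Lambda'(z_x)=1/x$ and $\beta z\Lambda'(z)=j$. Then $z\le z_x<\gamma$.

Let $\nu$ have the law $\mathbf P(\nu=i)=A_iz^ie^{-\beta\Lambda(z)}$. It is compound Poisson, with jumps of size $l$ at rate $\beta\Lambda_lz^l$. Its mean is $j$, and its second and third cumulants lie in $[j,Cj]$. Unit jumps have rate $\beta z\ge j/C$, so
$$|\mathbf Ee^{\mathrm it\nu}|\le e^{-jt^2/C}\qquad(|t|\le\pi).$$

Fourier inversion gives $\max_i\mathbf P(\nu=i)\le C/\sqrt j$. With dominated convergence, it also gives $\mathbf P(\nu=j)\sqrt{2\pi\operatorname{Var}\nu}\to1$ as $j\to\infty$, uniformly in $\beta$. For bounded $j$ we use $\mathbf P(\nu=j)\ge e^{-j}(j/C)^j/j!$.

Thus $\mathbf P(\nu=j)\ge1/(C\sqrt j)$ in all cases. This proves the first inequality in (4.1), and also $A_j\ge\hat A_j/(C\sqrt j)$.

The sequence $\hat A_j$ is log-concave, being an infimum of geometric sequences. Therefore
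$$A_{j-k}/A_j\le C\sqrt p\;\hat A_{p-k}/\hat A_p.$$
By convexity, $\Lambda(sz)\le s\Lambda(z)$ for $s=1-k/p$. It follows that $\hat A_{p-k}\le s^{-(p-k)}\hat A_p^{\,s}$, that is,
$$\gamma^{-k}Q_k\,\hat A_{p-k}/\hat A_p\le\big(e\gamma^{-1}\hat A_p^{-1/p}\big)^k.$$
Finally, $\hat A_p^{1/p}\ge\min_{0<z<\gamma}z^{-1}e^{x\Lambda(z)}>e/\gamma$ by (1.3). ∎

**Theorem 4.1.** *Let $0<\lambda<1$, and let $p\ge2$ be an integer.*

1. *There is $C_0(\lambda)<\infty$ such that, whenever $\beta\ge C_0(\lambda)p$,*
$$U_\lambda(p,\beta)=B_\lambda(p,\beta).\tag{4.2}$$
2. *If $x>x_*(\lambda)$ and $p\ge p_0(\lambda,x)$, then (4.2) holds for every $\beta\ge xp$.*
3. *If $0<x<x_*(\lambda)$, there is $q=q(\lambda,x)>1$ such that $U_\lambda(p,\beta)\ge q^pB_\lambda(p,\beta)$ for $p\ge p_0(\lambda,x)$ and every $0<\beta\le xp$.*

**Proof.** In parts 1 and 2 only the upper bound is needed, by Proposition 2.2. For $p=2$ it follows from Proposition 2.1. So let $p\ge3$.

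Put $c_k=c_k'+c_k''$, as in (3.4), and let $a_j$ be the coefficients of $\exp\sum c_kz^k$. Then
$$ja_j=\sum_{k=1}^jkc_ka_{j-k},\qquad jA_j=\sum_{k=1}^jk\beta\Lambda_kA_{j-k}.$$
By induction on $j$, the inequality $a_p\le A_p$ follows once we show that
$$\sum_{k=1}^jk(c_k-\beta\Lambda_k)A_{j-k}\le0\qquad(1\le j\le p).\tag{4.3}$$
The term with $k=1$ is non-positive, so we may assume $j\ge2$ and discard it.

*Part 2.* Here the constants may depend on $x$. Take $M=\exp(p^{-1/4})$. For large $p$ we have $M\ge M_0$ and $\delta=O(p^{-1/4})$.

Divide the remaining terms of (4.3) by $\Delta A_{j-2}$. The term $c_2'-\beta\Lambda_2$ contributes exactly $-2\Lambda_2$. We estimate the others using Lemma 4.1 with $j-2$ and $k-2$ in place of $j$ and $k$.

* By (3.5), the terms $c_k'-\beta\Lambda_k$ with $k\ge3$ contribute at most
$$C\delta\sum_{k\ge3}k^4(M^2z_x/\gamma)^k=O(p^{-1/4}).$$
* By (3.11), the terms $c_k''$ with $2\le k\le p^{2/3}$ contribute at most
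$$\exp\big(Cp^{2/3}-p^{3/4}/4\big).$$
* By (3.10) and (2.4), the terms $c_k''$ with $k>p^{2/3}$ contribute at most
$$e^{C\sqrt p}\sum_{k>p^{2/3}}\varrho^{k-2}.$$

All three bounds tend to zero as $p\to\infty$, uniformly in $j$, in $\beta\ge xp$, and in the chain and the summands. This proves (4.3).

*Part 1.* By part 2 with $x=x_*+1$, it is enough to treat each fixed $p\ge3$. By (3.11) we can choose $M=M(p,\lambda)$ so large that $c_2''\le\Lambda_2\Delta/2$. Propositions 3.1 and 3.2 then give
$$c_2-\beta\Lambda_2\le-\Lambda_2\Delta/2,\qquad c_k-\beta\Lambda_k\le C(p,\lambda)\Delta\quad(3\le k\le p).$$
Since $iA_i\ge\beta A_{i-1}$, we have $A_{j-k}\le(p/\beta)^{k-2}A_{j-2}$. So (4.3) holds once $\beta$ exceeds a number depending only on $p$ and $\lambda$.

*Part 3.* Choose $z\in(0,\gamma)$ with $\varrho_1=\gamma e^{x\Lambda(z)}/(ez)<1$. The ratio $B_\lambda(p,\beta)/\beta$ is a polynomial in $\beta$ with non-negative coefficients. Using $p!\le e\sqrt p\,(p/e)^p$, we get for $\beta\le xp$
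$$\frac{B_\lambda(p,\beta)}\beta\le\frac{p!\,z^{-p}e^{xp\Lambda(z)}}{xp}\le\frac ex\,\varrho_1^p\Big(\frac p\gamma\Big)^p.\tag{4.4}$$
Compare this with the second inequality in (2.7). ∎

**Remark 4.1.** The two-state chain is stationary and reversible, and it satisfies (1.1) with equalities. Hence parts 1 and 2 remain true when any of these restrictions is added to Definition 1.2.

**Remark 4.2.** As $\lambda\to1$, we have $\Lambda(\gamma u)\sim\gamma u/(1-u)$ uniformly in $0<u<1$. Therefore
$$(1-\lambda)\,x_*(\lambda)\longrightarrow\max_{0<u<1}\frac{(1+\ln u)(1-u)}u=\frac{(1-W(1))^2}{W(1)}=0.330\ldots,$$
where $W$ is the Lambert function.

## 5. Main result. A bilateral estimate. The best Rosenthal constant.

**Theorem 5.1.** *For $0<\lambda<1$, every integer $p\ge2$ and every $\beta>0$,*
$$\frac1{Cp\ln p}\le\frac{U_\lambda(p,\beta)}{\max\{B_\lambda(p,\beta),\ \beta(p/\gamma)^p\}}\le e^{C\sqrt{p\ln p}},\qquad C=C(\lambda).\tag{5.1}$$
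*In particular, for fixed $\lambda$ the $p$-th root of this ratio tends to $1$ uniformly in $\beta$.*

**Proof.** The lower bound is Proposition 2.2. For the upper bound we may assume $\beta\le C_0p$, by Theorem 4.1. Put $m=\sqrt{p\ln p}$, and take $c_k$ from Proposition 2.1.

For $k\le m$, (2.4) and (2.6) give $c_k\le\beta\Lambda_ke^{(1+\gamma)km/p}$. Hence
$$[z^j]\exp\sum_{k\le m}c_kz^k\le e^{Cm}A_j\qquad(j\le p).$$

A number $k\le p$ has at most $p^J$ compositions into $J$ parts. If all parts exceed $m$, then $J\le p/m$. So (2.4) and (2.6) give, for $1\le k\le p$,
$$[z^k]\exp\sum_{l>m}c_lz^l\le\gamma^{-k}Q_k\sum_{1\le J\le p/m}(p\beta\lambda^{-2})^J\le\beta e^{Cm}\gamma^{-k}Q_k.$$

Write $B=B_\lambda(p,\beta)$. Lyapunov's inequality gives $A_{p-k}\le B^{1-k/p}/(p-k)!$. Also $Q_k/(p-k)!\le e^pp^{k-p}$. Consequently
$$p!\,\gamma^{-k}Q_kA_{p-k}\le e\sqrt p\;B^{1-k/p}(p/\gamma)^k\le e\sqrt p\,\max\{B,(p/\gamma)^p\}.$$
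Multiplying the two series and using $\beta\le C_0p$, we obtain (5.1). ∎

Let $K_\lambda(p)$ be the least constant such that
$$(\mathbf ES^p)^{1/p}\le K_\lambda(p)\max\Big\{\sum_i\mathbf E\eta_i,\ \Big(\sum_i\mathbf E\eta_i^p\Big)^{1/p}\Big\}\tag{5.2}$$
for all non-negative functions of all $\lambda$-chains. By scaling, $K_\lambda(p)=U_\lambda(p,1)^{1/p}$.

**Corollary 5.1.** *For fixed $0<\lambda<1$ and real $p\to\infty$,*
$$K_\lambda(p)=\frac p{\ln(1/\lambda)}\Big(1+O\big(\sqrt{(\ln p)/p}\,\big)\Big).\tag{5.3}$$

**Proof.** The lower bound is (2.7). For integer $p$, the upper bound follows from (5.1) and (4.4).

For real $p$, put $q=\lceil p\rceil+1$ and $K=K_\lambda(q)$. Normalize the maximum in (5.2) to be $1$. Applying (5.2) with exponent $q$ to the summands $\eta_i1_{\eta_i\le s}$, we get
$$\mathbf P(S>Ks)\le\sum_i\mathbf P(\eta_i>s)+s^{-q}\Big(1+\sum_i\mathbf E\eta_i^q1_{\eta_i\le s}\Big).$$
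Integration against $ps^{p-1}ds$ over $s>1$ gives $\mathbf E(S/K)^p\le2+2p/(q-p)\le2p+2$. Thus $K_\lambda(p)\le(2p+2)^{1/p}K_\lambda(q)$. ∎

For comparison, at $\beta=1$ we have $\Lambda_p\le A_p\le z^{-p}e^{\Lambda(z)}$ for every $0<z<\gamma$. Hence $B_\lambda(p,1)^{1/p}\sim p/(e\gamma)$. The two-state chain therefore misses the best constant by the factor $e$.

## 6. Concluding remarks.

**A.** The two phases come from the two examples of Proposition 2.2. Above the threshold, the extremal sum consists of many geometric runs of equal summands. Below it, a single rare excursion gives the correct exponential order; along this excursion the summands rise and then fall geometrically.

**B.** The second example is not reversible. We have not determined the threshold or the asymptotic Rosenthal constant within the class of reversible chains.

**C.** The equality (4.2) is proved only for integer $p$, since the argument compares Taylor coefficients. Its extension to real $p$ remains open.
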